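# Independently Interpretable Lasso: How Many Variables Can It Select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ samples, Lasso never needs more than $n$ variables. The Independently Interpretable Lasso (IILasso) of Takada, Suzuki and Fujisawa adds a penalty on correlated pairs and is meant to give still smaller models. We ask how large its models can be, as a function of the weight $t$ of this penalty. For Gaussian designs, we show that the largest model size over all responses and all local minimizers is $(\kappa(t)+o(1))n$, with an explicit $\kappa(t)<1$. For arbitrary designs, the Lasso bound fails: the unique global minimizer can contain on the order of $n^2$ variables. This order is exact for $4\le t\le\sqrt n/3$, and the worst case falls to $O(n)$ at the threshold $t=\sqrt n$. The proofs use random kernel matrices, random polytopes and equiangular lines.

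## 1 Introduction

A regression model is easy to read only if it is small. Lasso [20] has a guarantee of this kind that needs no true model. With $n$ centered samples, some solution has at most $n-1$ active variables, and for designs in general position this solution is unique [21].

Other penalties fall into two groups. Separable concave penalties keep the guarantee at strict local minimizers, because the objective is locally concave along any null direction of the active columns. Grouping penalties such as Elastic Net [23] give it up on purpose.

IILasso [18, 19] belongs to neither group. It penalizes the joint selection of correlated variables, and in the experiments of [18] it selects fewer variables than Lasso. However, its objective is neither convex nor separable, and we know of no bound on its model size. The guarantee for local minimizers in [18, Theorem 4] takes such a bound as a hypothesis.

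We therefore ask how many variables IILasso can select. Our contributions are as follows.

- For Gaussian designs, we find the maximum model size with its sharp constant, uniformly over all tuning parameters.
- We construct data on which the only stationary point has on the order of $n^2$ active variables. The example survives small perturbations.
- We prove a matching upper bound when the penalty weight is at least 4, and we locate the weight at which a linear bound returns.

Section 2 formulates the problem and reviews related work. Section 3 states the results, Section 4 evaluates them in examples, and Section 5 concludes. The longer proofs are in the appendices.

**Notations.** $\mathbf 1$ and $J$ are the all-ones vector and matrix, and $G^{\circ l}$ is an entrywise power. $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_*$ the nuclear norm. For a function $\phi$, the matrix $\phi[G]$ has entries $\phi(G_{jk})$ off the diagonal and **zeros on the diagonal**. "With high probability" means with probability tending to one. Positive constants $c,C$ may change from line to line and may depend on fixed parameters, but not on $n$ or $p$.

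## 2 Problem Setting

### 2.1 Maximum Model Size

Let $X\in\mathbb R^{n\times p}$ be standardized and let $y$ be centered. Put $d=n-1$ and identify the space of centered vectors with $\mathbb R^d$. Then $x_j=X_j/\sqrt n$ is a unit vector in $\mathbb R^d$. We assume that no two columns are parallel. IILasso minimizes

$$L(\beta)=\frac1{2n}\|y-X\beta\|^2+\lambda\Big(\|\beta\|_1+\frac\alpha2|\beta|^\top R|\beta|\Big),\qquad\lambda,\alpha>0 .$$

We take the similarity matrix that is recommended in [18] and used in its experiments:

$$R=f[X^\top X/n],\qquad f(r)=\frac{|r|}{1-|r|}.$$

Rescaling $y$ shows that the set of possible supports depends only on $t=\lambda\alpha$.

**Definition 1.** $N(X,t)$ is the largest number of nonzero coefficients of a local minimizer of $L$, over all $y$ and all $\lambda,\alpha$ with $\lambda\alpha=t$. $N^*(n,t)$ is the supremum of $N(X,t)$ over all $p$ and all designs with $n$ rows.

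### 2.2 Optimality Conditions

A *signed model* is a set $A$ of variables with a sign attached to each. We absorb these signs into the vectors $x_j$, write $G$ for the Gram matrix of $(x_j)_{j\in A}$, and put

$$H=G+t\,f[G].$$

A point is *stationary* if all directional derivatives of $L$ there are nonnegative.

**Proposition 1.**

(a) The signed model of a local minimizer satisfies $H\succeq0$. Consequently, this model and each of its submodels satisfy $G+t'f[G]\succeq0$ for $0\le t'\le t$, have $f[G]$ positive semidefinite on $\ker G$, and obey

$$t|G_{jk}|\le1-G_{jk}^2\qquad(j\ne k).\tag{1}$$

(b) Suppose that a signed model has $H\succ0$, and that there are $\rho,\zeta\in\mathbb R^d$ with

$$\langle x_j,\rho\rangle=1\ \ (j\in A),\qquad|\langle x_j,\rho\rangle|<1\ \ (j\notin A),\qquad\langle x_j,\zeta\rangle=(H\mathbf 1)_j\ \ (j\in A).$$

Then for some $y$, the function $L$ has exactly one stationary point. It is the global minimizer and has support $A$. The same holds for all standardized data sufficiently close to $(X,y)$.

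*Proof.* (a) Near the minimizer, $L$ is a quadratic function of $(|\beta_j|)_{j\in A}$ with Hessian $H$. The consequences follow by taking principal submatrices, convex combinations with $G$, and $2\times2$ minors.

(b) Take $y=\sqrt n(\lambda\rho+\delta\zeta)$ with $\delta>0$ small. Put $b=X^\top y/n$ and $\hat\Sigma=X^\top X/n$. At a stationary point, every $\beta_j\neq0$ satisfies

$$\operatorname{sgn}(\beta_j)\,(b-\hat\Sigma\beta)_j=\lambda+t(R|\beta|)_j .\tag{2}$$

Multiply by $|\beta_j|$ and sum. Since $R_{jk}\ge|\hat\Sigma_{jk}|$ for $j\neq k$,

$$\min(1,t)\|\beta\|^2\le\beta^\top\hat\Sigma\beta+t|\beta|^\top R|\beta|\le(\|b\|_\infty-\lambda)\|\beta\|_1 .$$

Thus $\beta=O(\delta)$ as $\delta\to0$. By (2), $\beta_j\ne0$ then forces $\operatorname{sgn}(\beta_j)\langle x_j,\rho\rangle=1+O(\delta)$, so $j\in A$ and $\beta_j>0$.

All stationary points therefore lie in the orthant $\mathbb R_+^A$. On this orthant $L$ is strictly convex, with minimizer $H^{-1}(b_A-\lambda\mathbf 1)=\delta\mathbf 1$. A global minimizer exists by coercivity, so it is this point. The $O(\delta)$ estimates also hold for data within distance $\delta$ of $(X,y)$, and $H^{-1}(b_A-\lambda\mathbf 1)$ is continuous in the data. This gives the last assertion. ∎

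The condition on $\rho$ says that $A$ spans a face of the polytope $\operatorname{conv}\{\pm x_j\}$, as in the geometric theory of $\ell_1$ minimization [8]. For Lasso the Hessian condition is automatic. For IILasso it determines the model size.

### 2.3 Related Work

Takada et al. [18] study sign recovery and estimation error, and [19] extends the method to generalized linear models. By Proposition 1, the active block of $R$ has at most $d$ negative eigenvalues. This alone does not bound its size, since nonnegative matrices with zero diagonal can have arbitrarily large order and only two nonpositive eigenvalues [6].

For a random design and a fixed model, $H$ is a random kernel matrix. Its limiting spectrum is due to Cheng and Singer [7], and spectral norms of such matrices are studied in [10, 12]. We need control of all models at once. We also need the smallest eigenvalue on a face of a random polytope. For the eigenvalue we adapt the barrier method [2, 17], including the regularizing shifts of Chafaï and Tikhomirov [5]. For the face we use a formula of Miles [15]. Heights of random facets are analyzed in [3].

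Our deterministic examples use the equiangular lines of de Caen [4], in the form given in [11], and the classical projection of such lines to a two-distance set. The upper bounds use the rank arguments of Gerzon (see [14]) and Welch [22], and random hyperplanes in the manner of [16].

## 3 Theoretical Results

### 3.1 Gaussian Designs

**Assumption 1.** $X$ is obtained by standardizing the columns of a matrix with independent standard normal entries. As $n\to\infty$, we have $p/n\to\infty$ and $\log p=o(\sqrt n)$.

**Theorem 2.** Define

$$\kappa(t)=\max_{s>0}\Big\{\frac s{1+s}-\sigma^2s^2\Big\},\qquad\sigma^2=\Big(1-\frac2\pi\Big)t^2 .$$

Under Assumption 1,

$$\sup_{t>0}\Big|\frac{N(X,t)}n-\kappa(t)\Big|\longrightarrow0\quad\text{in probability.}$$

The same limit holds if only unique global minimizers are counted in Definition 1.

Appendix A contains the proof. The function $\kappa$ decreases from 1 to 0. It satisfies $1-\kappa(t)\sim3(\sigma/2)^{2/3}$ as $t\to0$, and $\kappa(t)\sim1/(4\sigma^2)$ as $t\to\infty$. Thus, for each fixed $t$, IILasso saturates at a strictly smaller fraction of the sample size than Lasso. The fraction does not depend on $p$. The effect comes entirely from sample correlations, since the population correlations are zero.

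The upper bound holds simultaneously for all responses and tuning parameters, so it also covers tuning by cross-validation. If the true support has more than $(\kappa(t)+\varepsilon)n$ elements, then with high probability no local minimizer recovers it, at any noise level. The lower bound uses a specially chosen response and does not describe the model size for a typical response.

### 3.2 Arbitrary Designs

Unit vectors span *equiangular lines with cosine* $1/q$ if their pairwise inner products all equal $\pm1/q$.

**Theorem 3.** Suppose that $\mathbb R^{n-1}$ contains $M$ equiangular lines with cosine $1/q$, where $q>2$. For every $0<t\le q-2$, there is a nonempty open set of standardized data with $n$ samples on which IILasso has exactly one stationary point, and this point has $M-1$ nonzero coefficients.

**Theorem 4.** The following bounds hold.

(a) If $t\ge4$, then $\displaystyle N^*(n,t)\le\binom n2\Big(1-\frac2{(t-2)^2}\Big)^{-1}\le n(n-1)$.

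(b) If $t^2>d$, then $N^*(n,t)\le d\,t^2/(t^2-d)$.

(c) For each fixed $t>0$ and all large $n$, we have $N^*(n,t)\le\exp(C\sqrt{n\log n})$.

**Corollary 5.** If $n\ge96$ and $0<t\le\sqrt n/3$, then $N^*(n,t)\ge n^2/73$. Hence

$$N^*(n,t)=\Theta(n^2)\quad\text{uniformly for }4\le t\le\sqrt n/3 .$$

Moreover, fix $0<\varepsilon\le1/2$. If $t\ge(1+\varepsilon)\sqrt n$, then $N^*(n,t)=O(n/\varepsilon)$. In contrast, for infinitely many $n$ we have $N^*(n,t)\ge\varepsilon n^2/3$ for all $0<t\le(1-\varepsilon)\sqrt n$.

Appendices B–D contain the proofs. In the quadratic examples, all correlations between selected variables are $O(n^{-1/2})$, so the penalty achieves its pairwise aim. Yet the selected columns are massively collinear, and their coefficients cannot be read as separate contributions. Restarting an optimizer does not help, because there is no other stationary point.

## 4 Numerical Examples

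The figures in this section are evaluations of our formulas, not simulations. For Gaussian designs, Theorem 2 gives the following limits.

| $t=\lambda\alpha$ | 0.01 | 0.1 | 1 | 10 |
|---|---|---|---|---|
| maximum model size divided by $n$ | 0.939 | 0.745 | 0.245 | 0.0067 |

For arbitrary designs, the 276 equiangular lines in $\mathbb R^{23}$ with cosine $1/5$ [14] give data with 24 samples on which IILasso selects 275 variables, for any $t\le3$. Lasso needs at most 23.

With 96 samples, de Caen's 2048 lines with cosine $1/9$ and Theorem 4 give $2047\le N^*(96,7)\le4956$. Doubling the weight gives $N^*(96,14)\le184$.

## 5 Conclusion

The maximum model size of IILasso is asymptotically $\kappa(t)n$ for Gaussian designs. For the worst design it is of order $n^2$ when $4\le t\le\sqrt n/3$, and at most linear above the threshold $\sqrt n$. We have not determined the worst-case order for fixed $t<4$. In that range our bounds are $n^2/73$ and $\exp(C\sqrt{n\log n})$.

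## A Proof of Theorem 2

Under Assumption 1, the $x_j$ are independent and uniform on the unit sphere of $\mathbb R^d$. Fix $t,\gamma>0$, and put

$$k=\lceil\gamma n\rceil,\qquad\psi(s)=\frac1{1+s}-\sigma^2s-\frac\gamma s,\qquad\psi^*=\max_{s>0}\psi(s).$$

The maximum is attained, and $\psi^*$ has the sign of $\kappa(t)-\gamma$. We prove that each of the following holds with high probability.

- **(I)** If $\gamma>\kappa(t)$, no signed model of size $k$ has $H\succeq0$.
- **(II)** If $\gamma>1$, no signed model of size $k$ has $f[G]$ positive semidefinite on $\ker G$.
- **(III)** If $\gamma<\kappa(t)$, some linearly independent signed model of size $k$ spans a face of $\operatorname{conv}\{\pm x_j\}$ and has $H\succ0$.

By Proposition 1(a), claim (I) gives $N(X,t')<k$ for all $t'\ge t$, and (II) gives this for all $t'>0$. In (III), linear independence provides $\zeta$, and $H$ stays positive definite when $t$ decreases. So Proposition 1(b) gives a unique global minimizer of size $k$ for each $0<t'\le t$. Since $\kappa$ is continuous and decreases from 1 to 0, applying the claims on a finite grid of values of $t$ proves the theorem.

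### A.1 Preliminaries

Let $W$ have $O(m)$ independent columns, uniform on the unit sphere of $\mathbb R^m$. If $F$ is $\Lambda$-Lipschitz for the Frobenius norm, concentration on products of spheres [13] gives

$$\Pr(|F(W)-\mathrm EF(W)|>x)\le2e^{-cmx^2/\Lambda^2}.\tag{A.1}$$

The same holds about the median. Recall also the standard bound $\mathrm E\|W\|=O(1)$. By (A.1) and union bounds, there is a constant $K$ such that, with high probability,

$$|\langle x_i,x_j\rangle|\le\tfrac12\ \ (i\ne j),\qquad\|(x_j)_{j\in A}\|^2\le K\log p\ \ \text{ for all }|A|\le\max(k,d).\tag{A.2}$$

On this event we may replace $f$ by the 4-Lipschitz function $\bar f=\min(f,1)$, which satisfies $|\bar f(r)-|r||\le2r^2$ on $[-1,1]$. Finally, the map $W\mapsto W^\top W$ is $2B$-Lipschitz in Frobenius norm on $\{\|W\|\le B\}$.

### A.2 Proofs of (I) and (II)

**Lemma A.1.** Fix $a\in\{0,1\}$ and $t\ge0$. The empirical spectral distribution of $aG+tf[G]$ converges weakly in probability, uniformly over all signed models of size $k$, to the law $\mu_{a,t}$ whose Stieltjes transform $g(z)=\int(x-z)^{-1}d\mu_{a,t}(x)$ satisfies

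$$z=-\frac1g+\frac a{1+a\gamma g}-\gamma\sigma^2g.\tag{A.3}$$

*Proof.* We use the theorem of Cheng and Singer [7], as stated in [10, Theorem 1.1], for the kernel $h(x)=ax+t(|x|-\sqrt{2/\pi})$. For independent standard normal vectors $Z_1,\dots,Z_k\in\mathbb R^d$, it says that the matrix with off-diagonal entries $d^{-1/2}h(\langle Z_i,Z_j\rangle/\sqrt d)$ and diagonal entries $a$ has limiting spectrum (A.3). Its hypothesis is $\int h^2|q_d-q|\to0$, where $q_d$ is the density of $\langle Z_1,Z_2\rangle/\sqrt d$ and $q$ is the normal density. This follows from Scheffé's lemma, since $q_d\to q$, both have second moment one, and $h^2\le C(1+x^2)$.

Normalizing the $Z_i$ and replacing $|r|$ by $\bar f(r)$ changes the matrix by $O_P(1)$ in Frobenius norm. Removing the centering adds a rank-one matrix and $o(1)I$. None of these changes affects the limit. This proves the assertion for one fixed model.

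Let $\chi$ be bounded and 1-Lipschitz. By the Hoffman–Wielandt inequality, $k^{-1}\operatorname{tr}\chi(aG+t\bar f[G])$ is $C\sqrt{(\log p)/k}$-Lipschitz on $\{\|W\|^2\le K\log p\}$, where $G=W^\top W$. Extend it to all $W$ with the same Lipschitz constant and the same bound. The mean of the extension tends to $\int\chi\,d\mu_{a,t}$. By (A.1), a deviation of size $x$ has probability at most $2\exp(-cn^2x^2/\log p)$.

There are at most $(2p)^k$ signed models, and $\log^2p=o(n)$. A union bound and (A.2) finish the proof. ∎

Suppose that $\mu_{1,t}$ is supported in $[\ell,\infty)$. For real $z<\ell$, the number $s=\gamma g(z)$ is positive, and (A.3) reads $z=\psi(s)$. Hence

$$\ell\le\psi^*.\tag{A.4}$$

If $\gamma>\kappa(t)$, then $\psi^*<0$, so $\mu_{1,t}$ has mass in $(-\infty,0)$. Lemma A.1 now gives (I).

For (II), note that $\mu_{1,0}$ is a Marchenko–Pastur law and $\mu_{0,1}$ is a semicircle law. Also $\dim\ker G\ge k-d$. By Lemma A.1, there are $b,B>0$, depending only on $\gamma$, such that with high probability every signed model of size $k$ has two properties:

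- $\ker G$ and the spectral subspace $\{G\ge b\}$ together have codimension $o(n)$.
- The spectral subspace $U$ of $f[G]$ for $[-B,B]$ has codimension $o(n)$.

Suppose that $f[G]$ is positive semidefinite on $\ker G$. Take a unit vector $v=v_0+v_1$ with $v_0\in U\cap\ker G$ and $v_1\in U\cap\{G\ge b\}$. Then

$$v^\top(G+tf[G])v\ge b\|v_1\|^2-3tB\|v_1\|\ge-\frac{9B^2t^2}{4b}.$$

So all but $o(n)$ eigenvalues of $G+tf[G]$ are at least $-9B^2t^2/(4b)$. On the other hand, $\psi(s)\le-(\gamma-1)/s-\sigma^2s$, so $\psi^*\le-2\sigma\sqrt{\gamma-1}$. This bound is linear in $t$. For a sufficiently small fixed $t$, we obtain a contradiction with Lemma A.1 and (A.4). This proves (II).

### A.3 The Smallest Eigenvalue

In this subsection, $w_1,\dots,w_k$ are independent and uniform on the unit sphere of $\mathbb R^m$, with $k/m\to\gamma$. Let $\Gamma$ be their Gram matrix, and let $r=\langle w_1,w_2\rangle$.

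**Lemma A.2.** Let $\phi=\phi_m$ have uniformly bounded Lipschitz constants and satisfy $\mathrm E\phi(r)=\mathrm E[r\phi(r)]=0$ and $m\mathrm E\phi(r)^2\to\sigma^2>0$. Then

$$\lambda_{\min}(\Gamma+\phi[\Gamma])\ge\psi^*-o_P(1).$$

*Proof.* We add the vectors one at a time. Let $\Gamma_i$ be the Gram matrix of the first $i$ vectors, and let $\mathrm E_i$ denote expectation given them. At step $i$, put $g=(\langle w_j,w_{i+1}\rangle)_{j\le i}$ and $v=(\phi(g_j))_{j\le i}$.

*Step 1: covariances.* By rotational invariance, $\mathrm E_igg^\top=\Gamma_i/m$ and $\mathrm E_igv^\top=0$.

Let $P_l$ be the Gegenbauer polynomials with $P_l(1)=1$, and let $d_l$ be the dimension of the space of spherical harmonics of degree $l$. For unit vectors $x,x'$ and uniform $w$,

$$\mathrm E\,P_l(\langle x,w\rangle)P_{l'}(\langle x',w\rangle)=1_{\{l=l'\}}P_l(\langle x,x'\rangle)/d_l .$$

Writing $\phi=\sum_{l\ge2}\hat\phi_l\sqrt{d_l}P_l$, we get $\mathrm E_ivv^\top=\sum_{l\ge2}\hat\phi_l^2(I+P_l[\Gamma_i])$. Counting closed walks with four, three and two distinct vertices gives

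$$\mathrm E\operatorname{tr}(P_l[\Gamma]^4)\le k^4d_l^{-3}+2k^3d_l^{-2}+k^2\,\mathrm EP_l(r)^4=O(1/m),$$

uniformly in $l\ge2$. Here we used $d_l\ge cm^2$, $\mathrm EP_2^4=O(m^{-4})$, and $\mathrm EP_l^4\le1/d_l=O(m^{-3})$ for $l\ge3$. Thus $\sum_lm\hat\phi_l^2\|P_l[\Gamma]\|$ has mean $O(m^{-1/4})$. For some deterministic $\varepsilon_m\to0$, with high probability all $i$ satisfy

$$\|\Gamma_i\|\le C,\qquad\|m\mathrm E_ivv^\top-\sigma^2I\|\le\varepsilon_m.\tag{A.5}$$

*Step 2: the barrier.* Fix $s,\varepsilon>0$. Put $\delta=s/k$, $\theta=m^{-2/3}$ and $a_i=(1+s-i\delta)^{-1}$. Then $a_k=1$ and $a_{i+1}-a_i=\delta a_ia_{i+1}$. Define recursively

$$M_i=a_i\Gamma_i+\phi[\Gamma_i]+b_iI,\qquad\xi_i=1_{\{\lambda_{\min}(M_i)<\theta\}},$$

$$b_0=\gamma/s+4\varepsilon-a_0,\qquad b_{i+1}=b_i+\delta(\sigma^2+\varepsilon)+\theta\xi_i .$$

We track a potential $\Phi_i$ against a bounded deterministic sequence $e_i$:

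$$\Sigma_i=\frac{a_i^2\Gamma_i+\sigma^2I}m,\qquad\Phi_i=\operatorname{tr}(\Sigma_iM_i^{-1}),\qquad e_i=a_i-a_0+i\delta(\sigma^2+\varepsilon).$$

Set $\xi_0=\Phi_0=0$. Let $\tau$ be the first $i$ at which one of (A.5), $M_i\succ0$ and $\Phi_i\le e_i+2\varepsilon$ fails. This is a stopping time.

In Steps 3 and 4, assume $i<\min(\tau,k)$. Write

$$a=a_{i+1},\qquad S=(a-a_i)\Gamma_i+(b_{i+1}-b_i)I,\qquad Q=(M_i+S)^{-1},\qquad u=ag+v .$$

Then $\|Q\|\le1/\theta$ and $\operatorname{tr}Q\le m\Phi_i/\sigma^2\le Cm$. The vector $u$ is a centered $C$-Lipschitz function of $w_{i+1}$, and

$$\mathrm E_iuu^\top\preceq\Sigma_i+o(1/m)I.\tag{A.6}$$

*Step 3: positivity.* The Schur complement of the leading block $M_i+S$ in $M_{i+1}$ is $D=a+b_{i+1}-u^\top Qu$. By (A.6), $\mathrm E_iu^\top Qu\le\Phi_i+o(1)$.

The function $\|Q^{1/2}u\|$ is $C\theta^{-1/2}$-Lipschitz. By (A.1), $u^\top Qu\le\Phi_i+\varepsilon$ except with conditional probability $2e^{-cm^{1/3}}$. Also $a+b_{i+1}\ge\gamma/s+4\varepsilon+e_i$. So with high probability, for all $i<\min(\tau,k)$,

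$$D\ge\gamma/s+\varepsilon\ge1/(m\delta).\tag{A.7}$$

In particular, $M_{i+1}\succ0$.

*Step 4: drift and variance.* Let $\tilde\Sigma=(a^2\Gamma_i+\sigma^2I)/m$ and $z=(-Qu,1)$. Put

$$Z_i=z^\top\Sigma_{i+1}z=u^\top Q\tilde\Sigma Qu-\frac{2a^2}mg^\top Qu+\frac{a^2+\sigma^2}m\ \ge0 .$$

Block inversion gives $M_{i+1}^{-1}=(Q\oplus0)+zz^\top/D$. Under (A.7), therefore,

$$\Phi_{i+1}\le\Phi_i':=\operatorname{tr}(\tilde\Sigma Q)+m\delta Z_i .$$

We have $M_i^{-1}-Q=QSQ+QSM_i^{-1}SQ\succeq QSQ$ and $a^2-a_i^2\le2\delta a^3$. Hence

$$\operatorname{tr}(\tilde\Sigma Q)\le\Phi_i-\operatorname{tr}(\Sigma_iQSQ)+\frac{2\delta a^3}m\operatorname{tr}(\Gamma_iQ).$$

Since $\mathrm E_ig^\top Qu=a\operatorname{tr}(\Gamma_iQ)/m$, the last term cancels the middle term of $m\delta\,\mathrm E_iZ_i$. For the first term of $Z_i$, use $\tilde\Sigma\preceq(a/a_i)^2\Sigma_i$. By (A.5) and (A.6), for large $m$,

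$$(a/a_i)^2\,m\delta\,\mathrm E_iuu^\top\preceq S-(\delta\varepsilon/2+\theta\xi_i)I .$$

Combining these estimates gives

$$\mathrm E_i\Phi_i'\le\Phi_i+\delta(a^2+\sigma^2)-(\delta\varepsilon/2+\theta\xi_i)\operatorname{tr}(\Sigma_iQ^2).$$

Put $T_i=m^{-2}\operatorname{tr}Q^2$, so that $T_i\le m^{-2}\|Q\|\operatorname{tr}Q\le Cm^{-1/3}$. We have $\Sigma_i\succeq\sigma^2I/m$, and $\|Q\|\ge1/(3\theta)$ when $\xi_i=1$. Thus

$$\mathrm E_i\Phi_i'\le\Phi_i+e_{i+1}-e_i-cT_i-\frac{c\,\xi_i}{m\theta}.\tag{A.8}$$

Next, $Z_i\le C(1+\|Qu\|^2)/m$, because $\|\Gamma_{i+1}\|\le\|\Gamma_i\|+1$. By (A.1), $\mathrm E_i\langle x,u\rangle^4\le C/m^2$ for every unit vector $x$. Minkowski's inequality in an eigenbasis of $Q$ gives $\mathrm E_i\|Qu\|^4\le C(\operatorname{tr}Q^2/m)^2$. Therefore

$$\operatorname{Var}_i(\Phi_i')\le C(m^{-2}+T_i^2)\le C(m^{-2}+m^{-1/3}T_i).\tag{A.9}$$

*Step 5: conclusion.* Consider the martingale $Y_i=\sum_{j<\min(i,\tau)}(\Phi_j'-\mathrm E_j\Phi_j')$, with predictable quadratic variation $\langle Y\rangle_i$. The Dubins–Savage inequality [9] states that, for $x,y>0$,

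$$\Pr\big(\exists i:\ Y_i\ge x+y\langle Y\rangle_i\big)\le\frac1{1+xy}.$$

Take $x=\varepsilon$ and $y=m^{1/4}$. By (A.9), with high probability $Y_i\le2\varepsilon+Cm^{-1/12}\sum_{j<i}T_j$ for all $i\le\min(\tau,k)$. On this event and (A.7), summing (A.8) gives

$$\Phi_i+\frac c{m\theta}\sum_{j<i}\xi_j\le e_i+2\varepsilon\qquad(i\le\min(\tau,k)).$$

Together with Steps 1 and 3, this shows that $\tau>k$ with high probability. It also gives $\theta\sum_{j<k}\xi_j=O(m\theta^2)=o(1)$. Hence $\Gamma+\phi[\Gamma]+b_kI\succ0$, with

$$b_k=-\psi(s)+(4+s)\varepsilon+o(1).$$

Choose $s$ to maximize $\psi$ and let $\varepsilon\to0$. ∎

**Lemma A.3.** Let $\gamma<\kappa(t)$ and $\eta_m=o(m^{-1/2})$. There is $c_*=c_*(\gamma,t)>0$ such that, for large $m$ and every $\eta\in[0,\eta_m]$, the matrix $G=\eta J+(1-\eta)\Gamma$ satisfies

$$\Pr(G+t\bar f[G]\not\succ0)\le e^{-c_*m}.$$

*Proof.* Take any sequence of values $\eta\in[0,\eta_m]$. Decompose

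$$t\bar f(\eta+(1-\eta)r)=c_0+c_1r+\phi(r),$$

with $\phi$ orthogonal to $1$ and $r$. The left side differs from $t|r|$ by $o(m^{-1/2})$ in $L^2$, and $\sqrt m\,r$ converges to a standard normal variable with all moments. Hence $0\le c_0=o(1)$, $c_1=o(1)$ and $m\mathrm E\phi^2\to\sigma^2$. Moreover,

$$G+t\bar f[G]=\Gamma+\phi[\Gamma]+(\eta+c_0)J+(c_1-\eta)\Gamma-(c_0+c_1)I .$$

By Lemma A.2, the smallest eigenvalue is at least $\psi^*-o_P(1)$, where $\psi^*>0$. This is uniform in $\eta$, since the sequence was arbitrary.

The eigenvalue is a $C'$-Lipschitz function of $W=(w_1,\dots,w_k)$ on $\{\|W\|\le C\}$, a set of probability at least $1-e^{-cm}$. A Lipschitz extension has median at least $\psi^*/2$ for large $m$. Applying (A.1) to it proves the lemma. ∎

### A.4 Proof of (III)

Almost surely, each facet of $\operatorname{conv}\{\pm x_j\}$ is a simplex with $d$ linearly independent vertices, and any subset of these spans a face. Since $\gamma<1$, we have $k\le d$ for large $n$. Call a facet *bad* if its $k$ vertices of smallest index have $G+t\bar f[G]\not\succ0$. By (A.2), it suffices to find a facet that is not bad.

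Let $\Omega$ be the solid angle of a facet seen from the origin, normalized so that these angles sum to one. We show that the bad facets have total angle $o_P(1)$.

*Step 1: heights.* Let $\eta$ be the squared distance from the origin to the hyperplane of a facet. Under (A.2), the centroid of each facet has squared norm at most $K(\log p)/d$, and this bounds $\eta$.

Fix $B>0$. A uniform point lies outside a given central slab of half-width $\sqrt{B/d}$ with probability at least $c_B>0$, for large $d$. So the expected number of facets with $\eta<B/d$ is at most $(2ep/d)^d(1-c_B)^{p-d}$. This tends to zero because $p/d\to\infty$. With high probability, all facets therefore satisfy

$$B/d\le\eta\le K(\log p)/d=o(d^{-1/2}).\tag{A.10}$$

*Step 2: shapes.* Put $m=d-1$. For $1\le i\le d$, write $x_i=\sqrt\eta\,\nu+\sqrt{1-\eta}\,w_i$, where $\nu$ is the unit normal of the affine hull of these $d$ points and $w_i\perp\nu$.

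We use the spherical Blaschke–Petkantschin formula [15] (see also [1]). It states that the configuration $(w_1,\dots,w_d)$, up to isometry, is independent of $\eta$. Its law is that of $d$ independent uniform unit vectors in $\mathbb R^m$, reweighted in proportion to the volume $V$ of their convex hull. Let $\mathrm E_0$ and $\Pr_0$ refer to the unweighted law.

Given $x_1,\dots,x_d$, the probability that they form a facet depends only on $\eta$. The solid angle is a constant times the integral of $\sqrt\eta\,\|x\|^{-d}$ over the facet. Hence $\Omega=\omega(\eta)V\Theta$ for some function $\omega$, where

$$\Theta=\mathrm E_z\big(1+(\eta^{-1}-1)\|z\|^2\big)^{-d/2}\le1$$

and $z$ is uniform in $\operatorname{conv}(w_1,\dots,w_d)$.

Sum over signed $d$-subsets and integrate over $\eta$. Since all angles sum to one, the expected total angle of bad facets satisfying (A.10) is at most

$$\sup_{\eta\text{ in (A.10)}}\ \frac{\mathrm E_0[V^2\Theta\,1_{\rm bad}]}{\mathrm E_0[V^2\Theta]}.\tag{A.11}$$

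*Step 3: the volume weight.* We have $m!\,V=|\sum_i(-1)^iD_i|$, where $D_i=\det(w_j)_{j\ne i}$. By sign symmetry, the $D_i$ are orthogonal in $L^2(\Pr_0)$. By Gram–Schmidt, $D_1^2$ is a product of independent $\mathrm{Beta}(i/2,(m-i)/2)$ variables, $1\le i<m$. Thus

$$\frac{\mathrm E_0D_1^4}{(\mathrm E_0D_1^2)^2}\le\prod_{i<m}\frac{i+2}i\le d^2 .$$

It follows that $\mathrm E_0V^4\le d^4(\mathrm E_0V^2)^2$. By Cauchy–Schwarz, every event $\mathcal A$ satisfies

$$\mathrm E_0[V^21_{\mathcal A}]\le d^2\sqrt{\textstyle\Pr_0(\mathcal A)}\;\mathrm E_0V^2.\tag{A.12}$$

*Step 4: the angle weight.* The event $\|(w_1,\dots,w_d)\|\le C$ has $\Pr_0$-probability at least $1-e^{-cd}$. On it,

$$\mathrm E_z\|z\|^2=\frac{\|\sum_iw_i\|^2+d}{d(d+1)}\le\frac Cd .$$

Jensen's inequality then gives $\Theta\ge e^{-C/\eta}\ge e^{-Cd/B}$, with $C$ independent of $B$. By (A.12), the denominator in (A.11) is at least $\frac12e^{-Cd/B}\mathrm E_0V^2$ for large $d$. By Lemma A.3 and (A.12), the numerator is at most $d^2e^{-c_*m/2}\mathrm E_0V^2$.

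For a sufficiently large fixed $B$, the ratio tends to zero. Markov's inequality proves (III), and Theorem 2 follows. ∎

## B Proof of Theorem 3

Let $v_0,\dots,v_{M-1}$ be unit vectors along the lines, oriented so that $\langle v_j,v_0\rangle=1/q$ for $j\ge1$. The unit vectors

$$w_j=\frac{v_j-v_0/q}{\sqrt{1-q^{-2}}}\qquad(j\ge1)$$

are orthogonal to $v_0$. Their pairwise inner products are $1/(q+1)$ or $-1/(q-1)$, where $f$ takes the values $1/q$ and $1/(q-2)$ respectively. Checking these two values and the diagonal shows that their Gram matrix $G_0$ satisfies

$$q^2(q-2)\,f[G_0]=(q^2-q-1)J-(q^2-1)G_0+qI .$$

For $0<t\le q-2$, the matrix $G_0+tf[G_0]$ is thus a combination of $J$, $G_0$ and $I$ with positive coefficients. It is therefore positive definite.

Take the design with the $p=M-1$ unit vectors $x_j=\sqrt{1-\eta}\,w_j+\sqrt\eta\,v_0$, and let $A$ contain them all. For small $\eta>0$, continuity gives $H\succ0$. The vector $\rho=v_0/\sqrt\eta$ satisfies $\langle x_j,\rho\rangle=1$ for all $j$.

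The new Gram matrix $G$ still has at most two off-diagonal values, so $f[G]$ is a linear combination of $J$, $G$ and $I$. Hence $H\mathbf 1$ lies in the span of $\mathbf 1$ and $G\mathbf 1$, and a linear combination of $\rho$ and $\sum_jx_j$ serves as $\zeta$. Proposition 1(b) applies. ∎

## C Proof of Theorem 4

Let a local minimizer have $N$ active variables, with matrices $G$ and $H$. Both are positive semidefinite with unit diagonal.

**(a)** Put $F=f[G]=(H-G)/t$. Its entries lie in $[0,2/t]$, and $|G_{jk}|=F_{jk}/(1+F_{jk})$ for $j\ne k$. Expanding the square gives

$$G^{\circ2}-I=\sum_{l\ge2}(-1)^l(l-1)F^{\circ l}.$$

The matrix $(H-G)^{\circ l}$ is a signed sum of $2^l$ entrywise products of $H$ and $G$. By the Schur product theorem, each product is positive semidefinite with trace $N$. Hence

$$\|G^{\circ2}-I\|_*\le N\sum_{l\ge2}(l-1)(2/t)^l=\frac{4N}{(t-2)^2}.$$

On the other hand, $G^{\circ2}$ has rank at most $\binom{d+1}2=\binom n2$. So $G^{\circ2}-I$ has trace zero and has the eigenvalue $-1$ with multiplicity at least $N-\binom n2$. Its nuclear norm is therefore at least $2(N-\binom n2)$. Comparing the two bounds proves (a).

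**(b)** By (1), $|G_{jk}|\le1/t$ for $j\ne k$. Since $G$ has trace $N$ and rank at most $d$,

$$N^2/d\le\|G\|_F^2\le N+N^2/t^2 .$$

Rearranging proves (b).

**(c)** First consider a submodel of size $k$ whose Gram matrix $G'$ has no negative entry. By (1), its off-diagonal entries are at most some $r_t<1$, and $f[G']=\sum_{l\ge1}(G'^{\circ l}-I)$.

Let $\Pi$ project onto the range of $G'$. Since $f[G']$ has trace zero and is positive semidefinite on $\ker G'$, we have $\operatorname{tr}(\Pi f[G'])\le0$. In this trace, the term $l=1$ is at least $k-n$. Each later term is at least $-n$, and by Cauchy–Schwarz it is also at least $-k\sqrt n\,r_t^l$. Splitting the sum at a suitable $l_0=O(\log n)$ gives $0\ge k-l_0n-k/2$. Thus $k=O(n\log n)$, and in particular $k\le n^2$ for large $n$.

Now cut the full model by $m$ independent random hyperplanes through the origin, into cells of sizes $N_i$. A pair with inner product $r$ lies in one cell with probability $2^{-m}(1+\frac2\pi\arcsin r)^m$. This is at most $2^{-m}$ when $r<0$. In each cell, the graph of pairs with negative inner product has independence number at most $n^2$. Turán's theorem gives

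$$\mathrm E\sum_iN_i^2\le n^2\,(N+2^{-m}N^2).$$

For a lower bound, note that the power series of $(1+\frac2\pi\arcsin r)^m$ has nonnegative coefficients, and that $\sum_{j,k}G_{jk}^i\ge0$ for every $i$. Keep only the term of degree $2l$, and use $\operatorname{rank}G^{\circ l}\le\binom{n+l-1}l$. For $l\le\min(n,m/2)$,

$$2^m\,\mathrm E\sum_iN_i^2\ge\binom m{2l}\Big(\frac2\pi\Big)^{2l}\frac{N^2}{\binom{n+l-1}l}\ge\Big(\frac{m^2}{2e\pi^2nl}\Big)^lN^2 .$$

Take $l=\lceil3\log n\rceil$ and $m=\lceil13\sqrt{nl}\rceil$. The right side is then at least $n^3N^2$. Comparing with the upper bound gives $N\le2^m$, which proves (c). ∎

## D Proof of Corollary 5

For $m=4^i$ with $i\ge1$, and $1\le j\le m/2$, there are $mj$ equiangular lines in $\mathbb R^{m+j-1}$ with cosine $1/(\sqrt m+1)$ [11, Theorem 2.5(c)]. By Theorem 3,

$$N^*(n,t)\ge mj-1\qquad\text{if }n\ge m+j\text{ and }0<t\le\sqrt m-1 .$$

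For $n\ge96$, take the largest $m=4^i$ with $3m/2\le n$, and put $j=m/2$. Then $m\ge64$ and $n<6m$. Hence $\sqrt n/3\le\sqrt m-1$ and $mj-1\ge n^2/72-1\ge n^2/73$. Theorem 4(a) gives the matching upper bound.

For the threshold, take $j=\lfloor\varepsilon m\rfloor$ and $n=m+j$. For large $m$, we have $(1-\varepsilon)\sqrt n\le\sqrt m-1$ and $mj-1\ge\varepsilon n^2/3$. The bound for $t\ge(1+\varepsilon)\sqrt n$ follows from Theorem 4(b). ∎
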